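# Asymptotically Tight Bounds for the Planar Stochastic Capacitated Traveling Salesmen Location Problem with Marginal Information

Claude

*Autonomous unpublished manuscript*

**Abstract** A facility in the Euclidean plane is the base of $N$ traveling salesmen, each of whom serves exactly $q$ customers in every realization of a random demand. A *marginal rule* locates the facility deterministically from the distribution of the customer positions, without knowing which customers appear together. The Simchi–Levi approach analyzed by Bertazzi and Maggioni is of this type, and we determine how far it can be improved. Under their service zone estimate of the cost, no marginal choice of the zone has a bounded worst–case ratio. When the cost is the expected length of the routes, the best ratio that a marginal rule can guarantee for all $q$ is $1+1/\gamma^*\approx1.7213$, where $\gamma^*=4\sin(\pi/3-\gamma^*/2)$. Among the rules that minimize the mean of a convex, strictly increasing function of the distance, the best such ratio is approximately $1.7389$. It is attained by the power $3/2$, that is, by one second–order cone program. Both bounds are tight for every $N$ as $q\to\infty$.

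**Keywords** Facility Location · Traveling Salesmen Location Problem · Worst–Case Analysis · Second–Order Cone

**Mathematics Subject Classification** 90B85 · 90B06 · 90C15

## 1 Introduction

The cost of a facility that serves its customers by tours depends on which customers are visited together. Location–routing models take this dependence into account. We refer to [1] for a survey, to [2] for the effect of ignoring the routes, and to [3] for approximation algorithms with known demand.

In the *Traveling Salesman Location Problem*, introduced in [4], the set of customers to be visited is random. For independent calls on a network, Simchi–Levi and Berman [5] gave a heuristic with worst–case ratio at most $3/2$, and Bertsimas [6] refined the analysis. Simchi–Levi [7] extended the heuristic to salesmen with capacity $q$ and obtained the ratio $5/2-3/(2q)$, on networks and in the plane. These heuristics need only the probability that each customer calls, because independence then determines the joint distribution.

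Bertazzi and Maggioni [8] introduced the *Stochastic Capacitated Traveling Salesmen Location Problem with Recourse* (SCTSLP–R). Its demand is a list of realizations, in each of which $N$ salesmen serve $q$ customers each. No independence is assumed, and the routing cost is estimated from the radius of a circular service zone. Their *SL* approach pools the customers of all realizations and applies the heuristic of [7] to the pooled list. They prove that its worst–case ratio is unbounded. They then propose a second–order cone model, which does use the individual realizations.

We study how much of the loss of the *SL* is caused by pooling. We consider all deterministic rules that see the pooled customers but not their grouping into realizations, and call them *marginal rules*. Decisions based on marginals are also studied by Agrawal et al. [9]. Their benchmark is the distributionally robust optimum, while ours is the optimum of the true instance.

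We first show that, under the service zone cost of [8], every marginal rule has an unbounded ratio. We then turn to the quantity that this cost estimates, the expected length of the routes. The best previous guarantee that we know of in this model is $2$, which follows from the radial bound of Haimovich and Rinnooy Kan [10]. The bounds in [5–7] concern a different demand model, with independent calls and a variable number of customers. Table 1 summarizes our results. In particular, the ratio $3/2$ for one salesman cannot be obtained from marginals once the calls are dependent.

| Class of marginal rules | Best ratio valid for all $N$ and $q$ | Theorems |
|---|---|---|
| Facility at a customer, as in the *SL* | at least $2$ | 3.2 |
| Weber point, centre of gravity | $2$ | 3.2 |
| Minimizers of a mean convex, strictly increasing function of the distance | $\rho^\circ\approx1.7389$ | 5.1, 6.2 |
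| All marginal rules | $\rho^*\approx1.7213$ | 4.1, 6.1 |

**Table 1** Worst–case ratios for the expected route length, with $N$ tours of exactly $q$ customers in each realization.

The last row is the main result. Its lower bound does not depend on any limit on computing time. Its upper bound can be approached within any $\varepsilon>0$ in time linear in the number of customers and polynomial in $1/\varepsilon$.

Section 2 defines the model. Section 3 treats the service zone cost and the classical locations. Section 4 constructs a rule with ratio $\rho^*$, and Section 5 a second–order cone rule with ratio $\rho^\circ$. Section 6 gives the instances showing that neither constant can be lowered.

## 2 Problem Description

An instance consists of $N$ salesmen, a capacity $q$, and $K$ realizations with probabilities $p_1,\dots,p_K$. Each realization is a list of $Nq$ customers in $\mathbb R^2$, and several customers may share a position. Let $\mathcal R$ be the list of all $R=KNq$ customers. We use the same symbol for a customer and for its position.

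Given a facility $x\in\mathbb R^2$, let $c_k(x)$ be the minimum total length of $N$ closed tours through $x$ that serve realization $k$, with $q$ customers in each tour. The expected route length and its optimal value are
$$z(x):=\sum_{k=1}^Kp_kc_k(x),\qquad z^*:=\min_{x\in\mathbb R^2}z(x).$$

A customer $a$ of realization $k$ has weight $h_a:=p_k/(Nq)$. The *demand distribution* $\mu$ is the probability measure on the plane obtained by placing mass $h_a$ at each $a\in\mathcal R$. A *marginal rule* is a deterministic rule whose output depends only on $N,q,K$ and $\mu$.

If the realizations are equiprobable, as in the experiments of [8], then $h_a=1/R$. In this case $\mu$ is equivalent to the unordered list of the positions, which is the input of the *SL*. Our upper bounds hold for arbitrary probabilities. Our lower bounds use equiprobable realizations only.

Let $d(x):=\sum_ah_a\|a-x\|$. A tour is at least twice as long as the mean distance from the facility to its customers. This gives the radial bound (see [10])
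$$z(x)\ge2N\,d(x).\tag{1}$$
We denote by $\angle(u,v)\in[0,\pi]$ the angle between two nonzero vectors.

## 3 The Approaches based on the Service Zone and on Classical Locations

Consider the SCTSLP–R in a square with diagonal $r_{max}=1$, and set $A=R/q$ and $B=0.57\sqrt{\pi R}$. A solution is a circle of radius $r\le1$. If $r_k$ is the distance from its centre to the farthest customer of realization $k$, the cost defined in [8] is
$$\alpha D_1(r)+\beta\sum_{k:\,r_k>r}p_kD_2(r,r_k),\tag{2}$$
where $\beta>\alpha>0$ and
$$D_1(r)=Ar^2+Br^{3/2},\qquad D_2(r,s)=A(r+s)(1-r)+B\sqrt{(s^2-r^2)(1-r)}.$$
Theorem 3.3 of [8] states that the *SL* has an unbounded ratio for this cost. No other use of the same information avoids this.

**Theorem 3.1** *Let $N=1$, $q\ge3$, $\alpha=1$ and $\beta=2$. For every marginal rule that selects a circle, there is an instance in which its cost (2) is at least $\sqrt q/9$ times the minimum of (2).*

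*Proof* Take $K=q$ and two points $u,v$ at distance $2/q$. Place $q$ customers at $v$ and $q^2-q$ at $u$. Then $A=q$ and $q\le B\le1.02q$, so that $q^{-1/2}\le D_1(1/q)\le2q^{-1/2}$. Let $r$ be the radius selected by the rule.

If $r\ge1/q$, put all the customers at $v$ in one realization. The rule pays at least $q^{-1/2}$. The circle with centre $u$ and radius $0$ costs $(2/q)D_2(0,2/q)<9/q$.

If $r<1/q$, put one customer at $v$ in each realization. Then $r_k\ge1/q$ for all $k$, and the rule pays at least $2(1-1/q)\ge1$. The circle with diameter $uv$ costs at most $2q^{-1/2}$. □

The cost (2) can also lead to long routes. With one realization, it is minimized at the centre of the smallest enclosing circle. If $q\ge2$, one customer is at $v$ and the others are at $u$, this centre has $z=(N+1)\|u-v\|$, whereas $z(u)=2\|u-v\|$. From now on, we evaluate a location by $z$.

Recall that a *Weber point* minimizes $d$, and that the *centre of gravity* is $\sum_ah_aa$.

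**Theorem 3.2** *A Weber point and the centre of gravity cost at most $2z^*$. For neither of them does a smaller constant hold for all $q$, even if $N=1$. For $N=1$ and $q\ge2$, every marginal rule that selects the position of a customer has worst–case ratio at least $2-2/q$.*

*Proof* Let $y$ be optimal. A salesman based at $x$ can travel to a point of a tour through $y$, follow the tour, and come back. Entering at the customer nearest to $x$, or at $y$, gives
$$z(x)\le z^*+2N\min\{d(x),\|x-y\|\}.$$
A Weber point satisfies $d(x)\le d(y)$, and the centre of gravity satisfies $\|x-y\|\le d(y)$. The upper bound follows from (1).

Now let $N=1$ and $\|u-v\|=1$. Take $q$ realizations with $q-1$ customers at $u$ and one at $v$, and $q-2$ realizations entirely at $v$. Then $z(u)=2$ and $z(v)=q/(q-1)$. Both points carry $q(q-1)$ customers, so exchanging $u$ and $v$ does not change $\mu$. Hence a rule that selects $u$ or $v$ has ratio at least $2-2/q$ in one of the two instances.

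If we repeat these realizations $m$ times and add one entirely at $u$, then $u$ is the only Weber point, and $z(u)/z(v)\to2-2/q$ as $m\to\infty$. Finally, with $K-1$ realizations entirely at $u$ and one entirely at $v$, the centre of gravity costs $(2-2/K)z(u)$. □

## 4 The Approach based on a Balanced Point

In this section, we give a condition on $x$ and $\mu$ that bounds $z(x)/z^*$ for every grouping of the customers. We then prove that some point satisfies it.

### 4.1 The Cost of Moving the Facility

For $1\le\gamma\le\pi/2$, define
$$w_\gamma(\theta):=\begin{cases}\theta-\gamma,&0\le\theta\le\gamma,\\[2pt]2\sin\dfrac{\theta-\gamma}2,&\gamma\le\theta\le\pi+\gamma.\end{cases}$$
This function is twice continuously differentiable, concave, non–decreasing and $1$–Lipschitz, and $|w_\gamma|\le2$. For a point $x$ and a unit vector $e$, let
$$F_\gamma(x,e):=\sum_{a\in\mathcal R}h_a\sqrt{\|a-x\|}\;w_\gamma\big(\angle(e,a-x)\big),\tag{3}$$
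where the terms with $a=x$ are zero. The function $F_\gamma$ is continuous and depends on the instance only through $\mu$.

**Lemma 4.1** *Let a polygonal path from $y$ to $a$ have length $\ell$ and distance $t$ from a point $x\ne y$. Then*
$$\ell-\gamma t\ge\sqrt{\|y-x\|\,\|a-x\|}\;w_\gamma\big(\angle(y-x,a-x)\big),$$
*where the right–hand side is zero if $a=x$.*

*Proof* Take $x$ as the origin and let $\bar r=\sqrt{\|y\|\|a\|}$. If $t=0$, then $\ell\ge\|y\|+\|a\|\ge2\bar r$, which suffices.

Let $t>0$ and $\theta=\angle(y,a)$. We start from the classical bound for a path that avoids a disc. In polar coordinates $(r,\omega)$, the Cauchy–Schwarz inequality gives
$$\sqrt{\dot r^2+r^2\dot\omega^2}\ge t|\dot\omega|+\sqrt{1-t^2/r^2}\,|\dot r|.$$
Along the path, $r$ starts at $\|y\|$, takes the value $t$, and ends at $\|a\|$. Therefore $\ell\ge t\theta+J(\|y\|)+J(\|a\|)$, where
$$J(r):=\int_t^r\sqrt{1-t^2/s^2}\,ds=\sqrt{r^2-t^2}-t\arccos(t/r).$$
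Since $rJ'(r)$ is increasing, $J$ is a convex function of $\log r$. Hence $\ell\ge t\theta+2J(\bar r)$. Writing $t=\bar r\cos\varphi$ with $0\le\varphi<\pi/2$, we obtain
$$\ell-\gamma t\ge\bar r\,\big[2\sin\varphi+(\theta-\gamma-2\varphi)\cos\varphi\big].$$
The bracket is the value at $\theta$ of the tangent to $w_\gamma$ at $\gamma+2\varphi$. By concavity, it is at least $w_\gamma(\theta)$. □

**Lemma 4.2** *Let $x\ne y$ and $e=(y-x)/\|y-x\|$. Then*
$$z(x)\le\Big(1+\frac1\gamma\Big)z(y)-\frac{2N}\gamma\sqrt{\|y-x\|}\;F_\gamma(x,e).\tag{4}$$

*Proof* Consider one of the tours that define $c_k(y)$. Let $\ell$ be its length and $t$ the distance from $x$ to the closed polygon, edges included. Going from $x$ to the nearest point of the polygon, around it and back serves the same customers at cost $\ell+2t$.

Each customer $a$ of the tour divides it into two paths from $y$ to $a$, both at distance at least $t$ from $x$. Applying Lemma 4.1 to both paths gives
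$$\ell+2t\le\Big(1+\frac1\gamma\Big)\ell-\frac2\gamma\sqrt{\|y-x\|\,\|a-x\|}\;w_\gamma\big(\angle(e,a-x)\big).$$
We average over the $q$ customers of the tour, add over the $N$ tours, and take the expectation over $k$. Since $p_k/q=Nh_a$, this yields (4). □

Thus $z(x)\le(1+1/\gamma)z^*$ whenever $F_\gamma(x,e)\ge0$ for all $e$. We want the largest $\gamma$ for which such a point always exists.

### 4.2 An Inequality for Three Directions

Let $\gamma^*$ be the unique solution in $[1,\pi/2]$ of
$$\gamma=4\sin\Big(\frac\pi3-\frac\gamma2\Big),\qquad\text{that is,}\qquad w_\gamma(2\pi/3)=\frac\gamma2.\tag{5}$$
Substitution shows that $1.38<\gamma^*<1.39$. Numerically, $\gamma^*\approx1.38647$ and
$$\rho^*:=1+1/\gamma^*\approx1.72126.$$
In the rest of this section, $\gamma=\gamma^*$ and we omit the subscript.

**Lemma 4.3** *The function $G(\theta):=(w(\theta)+\gamma\cos\theta)/\sin\theta$ is convex on $(0,\pi)$, and $G(2\pi/3)=0$.*

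*Proof* The second claim is (5). For the first, we show that
$$H:=G''\sin^3\theta=w''\sin^2\theta-2w'\sin\theta\cos\theta+w(1+\cos^2\theta)+2\gamma\cos\theta$$
is nonnegative.

If $\theta\le\gamma$, then
$$H=2\cos\theta\,(\theta-\sin\theta)-(\gamma-\theta)(1-\cos\theta)^2.$$
Since $\theta^2\le\gamma^2<2$, we have $\theta-\sin\theta\ge\theta^3/8$. Moreover, $(1-\cos\theta)^2\le\theta^4/4$, and so $H\ge\frac{\theta^3}4[\cos\theta-\theta(\gamma-\theta)]$. This is nonnegative because
$$\theta(\gamma-\theta)\le\frac{\gamma^2-\theta^2}2\le1-\frac{\theta^2}2\le\cos\theta.$$

If $\theta\ge\gamma$, then $w\ge0$ and $w''=-w/4$. With $E:=w'\sin\theta-w\cos\theta$, we have
$$H=\tfrac34w\sin^2\theta+2(\gamma-E)\cos\theta,\qquad E'=\tfrac34w\sin\theta.$$
For $\gamma\le\theta\le\pi/2$, we have $E\le1<\gamma$, hence $H\ge0$.

For $\theta>\pi/2$, let $c=-\cos\theta$ and $\eta=\pi/2-\gamma\in(0.18,0.2)$. By the concavity of the sine,
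$$w(\theta)=2\sin\frac{(\theta-\pi/2)+\eta}2\ge c+\sin\eta\ge c+0.17.$$
Since $dE/dc=\frac34w$ and $E(\pi/2)=\cos(\eta/2)>0.99$, we get $E-\gamma\ge-0.4+\frac38c^2+0.1275c$. Therefore,
$$H\ge\tfrac34(c+0.17)(1-c^2)+2c\big(-0.4+\tfrac38c^2+0.1275c\big)=0.1275(1+c^2)-0.05c>0.$$
□

**Lemma 4.4** *Let $e_1,e_2,e_3$ be unit vectors in the plane whose convex hull contains the origin. There is a nonzero vector $\lambda\ge0$ such that*
$$\sum_{i=1}^3\lambda_i\,w\big(\angle(e_i,u)\big)\ge0\quad\text{for every unit vector }u.\tag{6}$$

*Proof* Let $W$ be the symmetric matrix with entries $w(\angle(e_i,e_j))$. We first find a nonzero $\xi\ge0$ with $\xi^TW\xi\ge0$.

If two of the vectors are opposite, give them weight $1$ and the third weight $0$. Then $\xi^TW\xi=4\cos(\gamma/2)-2\gamma>0$.

Otherwise, the origin is interior to the triangle $e_1e_2e_3$. Let $\theta_i\in(0,\pi)$ be the angle between the two vectors other than $e_i$, and set $\xi_i=\sin\theta_i$. Then $\theta_1+\theta_2+\theta_3=2\pi$. The $\xi_i$ are proportional to the barycentric coordinates of the origin, so $\sum_i\xi_ie_i=0$. Using $w(0)=-\gamma$, Lemma 4.3 and Jensen's inequality, we obtain
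$$\xi^TW\xi=\xi^TW\xi+\gamma\Big\|\sum_i\xi_ie_i\Big\|^2=2\xi_1\xi_2\xi_3\sum_iG(\theta_i)\ge0.$$

Now let $\lambda$ maximize $\lambda^TW\lambda$ subject to $\lambda\ge0$ and $\sum_i\lambda_i=1$. The maximum $v$ is nonnegative. By the first–order conditions, $(W\lambda)_j=v$ whenever $\lambda_j>0$. Thus (6) holds at each direction $e_j$ with $\lambda_j>0$.

Since $w(0)<0$, there are at least two distinct such directions, and they divide the unit circle into arcs. On each arc, $\angle(e_i,u)$ is a concave function of the arc length for every $i$ with $\lambda_i>0$. As $w$ is concave and non–decreasing, the left–hand side of (6) is concave on the arc. It is nonnegative at both ends, and hence throughout. □

### 4.3 Existence and Computation

We call $x$ *balanced* if $F(x,e)\ge0$ for every unit vector $e$. As with the centerpoint of Rado [11], there is one condition for each direction.

**Theorem 4.1** *Every demand distribution $\mu$ has a balanced point $x$. It satisfies $z(x)\le\rho^*z^*$ in every instance with demand distribution $\mu$, for all $N$ and $q$.*

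*Proof* The bound follows from Lemma 4.2. Suppose that no point is balanced. Then the open set $\mathcal B(x):=\{e:F(x,e)<0\}$ is nonempty for every $x$.

The origin is not in the convex hull of $\mathcal B(x)$. Otherwise, by Carathéodory's theorem, it would be in the convex hull of some $e_1,e_2,e_3\in\mathcal B(x)$, not necessarily distinct. Then (3) and (6) would give $\sum_i\lambda_iF(x,e_i)\ge0$, which is impossible.

Integrating over the unit circle, define the continuous vector field
$$V(x):=\int\max\{0,-F(x,e)\}\,e\,de.$$
It is a positive multiple of a point in the convex hull of $\mathcal B(x)$, so it never vanishes.

Let all customers have norm at most $r_0>0$, and let $r_1=r_0(1+1/\cos\gamma)$. If $e\in\mathcal B(x)$, some customer $a\ne x$ has $\angle(e,a-x)<\gamma$. For $\|x\|=r_1$, this implies
$$e^Tx<e^Ta-\|a-x\|\cos\gamma\le r_0-(r_1-r_0)\cos\gamma=0.$$
Hence $V(x)^Tx<0$ on the circle of radius $r_1$. By Brouwer's theorem, the map $x\mapsto r_1V(x)/\|V(x)\|$ has a fixed point in the disc of radius $r_1$. This point lies on the circle and satisfies $V(x)^Tx>0$, a contradiction. □

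An approximately balanced point can be found by the following marginal rule, where $0<\varepsilon<1$.

*BP*

1. Compute the centre of gravity $x_0$ and $d_0=d(x_0)$. If $d_0=0$, return $x_0$.
2. In the disc with centre $x_0$ and radius $2d_0$, take a set $X$ of $O(\varepsilon^{-4})$ points such that every point of the disc is within distance $\varepsilon^2d_0$ of $X$.
3. Take a set $U$ of $O(\varepsilon^{-1})$ unit vectors such that every direction is within angle $\varepsilon$ of $U$.
4. Return a point $x\in X$ that maximizes $\min_{e\in U}F(x,e)$.

**Theorem 4.2** *The BP uses $O(R\varepsilon^{-5})$ arithmetic operations and evaluations of elementary functions. It returns a point $x$ with $z(x)\le(\rho^*+17\varepsilon)z^*$.*

*Proof* The operation count and the case $d_0=0$ are immediate. Let $\bar x$ be balanced. Apply Theorem 4.1 to the instance with $N=q=1$ in which customer $a$ has probability $h_a$. In that instance $z=2d$, so $\|\bar x-x_0\|\le d(\bar x)\le\rho^*d_0$. Thus $\bar x$ lies in the disc of Step 2.

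Fix $e$ and let $f(u)=\sqrt{\|u\|}\,w(\angle(e,u))$. If $0<\|u\|\le\|v\|$ and $\omega=\angle(u,v)$, then $\|u-v\|\ge2\|u\|\sin(\omega/2)\ge2\|u\|\omega^2/\pi^2$. Therefore,
$$|f(u)-f(v)|\le2\sqrt{\|u-v\|}+\omega\sqrt{\|u\|}\le5\sqrt{\|u-v\|},$$
and the final bound also holds for $u=0$.

It follows that $F\ge-5\varepsilon\sqrt{d_0}$ at the point of $X$ nearest to $\bar x$. The returned point $x$ satisfies the same bound for all $e\in U$. As a function of the direction, $F(x,\cdot)$ has Lipschitz constant at most $\sqrt{d(x)}\le\sqrt{3d_0}$. Hence $F(x,e)\ge-7\varepsilon\sqrt{d_0}$ for every $e$.

Let $y$ be optimal. From $\|x_0-y\|\le d(y)$, we get $d_0\le2d(y)$ and $\|x-y\|\le5d(y)$. By (4) and (1),
$$z(x)\le\rho^*z^*+\frac{7\sqrt{10}}\gamma\,\varepsilon\cdot2Nd(y)\le(\rho^*+17\varepsilon)z^*.$$
□

## 5 The Approach based on a Second–Order Cone Formulation

A *min–sum rule* selects a minimizer of $\sum_ah_ag(\|a-x\|)$, where $g$ is convex and strictly increasing on $[0,\infty)$. The choices $g(r)=r$ and $g(r)=r^2$ give the Weber point and the centre of gravity, both with ratio $2$. The square root in (3) suggests $g(r)=r^{3/2}$.

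Let $x^\circ$ be the minimizer for this choice. With the standard representation of rational powers (see [12]), it is obtained from
$$\begin{aligned}\min_{x,r,s,\tau}\quad&\sum_{a\in\mathcal R}h_a\tau_a\\\text{s.t.}\quad&\|a-x\|\le r_a,\quad r_a^2\le s_a\tau_a,\quad s_a^2\le r_a,\quad s_a,\tau_a\ge0,\qquad a\in\mathcal R.\end{aligned}\tag{7}$$
The quadratic constraints are restricted hyperbolic constraints, so (7) is a second–order cone program of size $O(R)$.

To state its ratio, define
$$\psi(\gamma):=\min_{\pi/2\le\theta\le\pi}\big(w_\gamma(\theta)+\gamma\cos\theta\big),\qquad1\le\gamma\le\pi/2.\tag{8}$$
The function $\psi$ is continuous and strictly decreasing. We have $\psi(1)>0$, because $w_1(\pi/2)>1/2$ and $w_1(2\pi/3)>1$. For $\gamma=\gamma^*$, the expression in (8) vanishes at $\theta=2\pi/3$, where its derivative is at most $1-\gamma^*\sqrt3/2<0$. Thus $\psi(\gamma^*)<0$.

Consequently, $\psi$ has a unique zero $\gamma^\circ$, and $\gamma^\circ<\gamma^*$. We set
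$$\rho^\circ:=1+1/\gamma^\circ>\rho^*.$$
Numerically, $\gamma^\circ\approx1.3534$ and $\rho^\circ\approx1.7389$, with the minimum in (8) attained at $\theta\approx2.462$.

**Theorem 5.1** *In every instance, $z(x^\circ)\le\rho^\circ z^*$.*

*Proof* Let $\gamma=\gamma^\circ$. The function $w_\gamma(\theta)+\gamma\cos\theta$ is nonnegative on $[\pi/2,\pi]$ by definition. On $[0,\pi/2]$ it is concave and nonnegative at both ends. Hence $w_\gamma(\theta)\ge-\gamma\cos\theta$ on $[0,\pi]$, and for every unit vector $e$,
$$F_\gamma(x^\circ,e)\ge-\gamma\,e^T\sum_{a\ne x^\circ}h_a\frac{a-x^\circ}{\sqrt{\|a-x^\circ\|}}.$$
The sum is $-2/3$ times the gradient of $\sum_ah_a\|a-x\|^{3/2}$ at $x^\circ$, so it is zero. Lemma 4.2 completes the proof. □

## 6 Worst–Case Instances

In this section, we show that Theorems 4.1 and 5.1 cannot be improved. Almost all customers are placed at three points. The few others lie along arcs joining these points, and they force the salesmen to follow the arcs. The grouping into realizations determines which arcs have to be followed.

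### 6.1 Generation of the Realizations

An arc is *flat* if, in suitable orthogonal coordinates, it is the graph of a $1$–Lipschitz function on a compact interval.

**Lemma 6.1** *Let $\Gamma$ be a flat arc with length $L$ and ends $u,v$. For every $N$ and $\varepsilon>0$, there is a finite set $S$ with the following property. Let $Nq\ge|S|$, and form a realization with one customer at each point of $S$ and all other customers at one end of $\Gamma$. Its cost $c$ satisfies*
$$c(u),\,c(v)\le2N(L+\varepsilon),\qquad c(x)\ge2N\big(L+\operatorname{dist}(x,\Gamma)-\varepsilon\big)\quad\text{for all }x.$$

*Proof* Fix $\delta>0$ and set $b_1=u$. As long as $\|v-b_j\|>\delta$, let $b_{j+1}$ be the last point of $\Gamma$ at distance $\delta$ from $b_j$. All later points of $\Gamma$ are farther than $\delta$ from $b_j$. The process therefore ends with points $b_1,\dots,b_n$ at mutual distances at least $\delta$. The inscribed polygon $b_1\cdots b_nv$ has edges of length at most $\delta$ and total length between $(n-1)\delta$ and $n\delta$. Hence $n\delta\to L$ as $\delta\to0$.

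Translate $\Gamma$ along the ordinate axis by $0,2\delta,\dots,(4N-2)\delta$, and let $S$ consist of the $2Nn$ translates of the points $b_j$. If two points on different translates of $\Gamma$ have abscissas closer than $\delta$, their ordinates differ by more than $\delta$. Thus the points of $S$ are at mutual distances at least $\delta$. All of them lie within $4N\delta$ of $\Gamma$.

Assign to each salesman two translates and $q-2n$ of the other customers. Going from $u$ to $v$ along one translate and returning along the other gives a closed walk of length at most $2L+16N\delta$. This walk can be used from either end.

Conversely, take any $N$ tours from $x$. Each of their $2N$ first and last edges has length at least $\operatorname{dist}(x,\Gamma)-4N\delta$. Removing these edges leaves $N$ paths that cover $S$, with total length at least $(2Nn-N)\delta$. Both claims follow for $\delta$ small enough. □

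**Lemma 6.2** *Let $a_1,a_2,a_3$ be distinct points and $m_1,m_2,m_3$ positive integers. For $i\ne j$, let $\Gamma_{ij}=\Gamma_{ji}$ be a flat arc of length $L_{ij}$ joining $a_i$ and $a_j$. Set $\Gamma_{ii}=\{a_i\}$ and $L_{ii}=0$.*

*For every $N$, every $\varepsilon>0$ and all sufficiently large $q$, there are three instances with equiprobable realizations and the same list of customers whose costs $z_1,z_2,z_3$ satisfy*
$$z_i(a_i)\le\kappa\Big(\sum_jm_jL_{ij}+\varepsilon\Big),\qquad z_i(x)\ge\kappa\Big(\sum_jm_j\big(L_{ij}+\operatorname{dist}(x,\Gamma_{ij})\big)-\varepsilon\Big)\tag{9}$$
*for some $\kappa>0$ and all $x$. The list consists of $(Nq)^2m_j$ customers at each $a_j$, together with pairs of customers at opposite points $b,-b$.*

*Proof* Let $Q=Nq$ and $m=m_1+m_2+m_3$. Let $S_{ij}=S_{ji}$ be the set given by Lemma 6.1 for $\Gamma_{ij}$ with error $\varepsilon/(2m)$. It does not depend on $q$. Place $Q^2m_j$ customers at $a_j$. For each of the three arcs and each $b\in S_{ij}$, place $Qm$ customers at $b$ and $Qm$ at $-b$.

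Instance $i$ groups these customers as follows.

1. Form $Qm_i$ realizations entirely at $a_i$. Each costs $2N\|x-a_i\|$ from $x$.
2. For each $j\ne i$, form $Qm_j$ realizations with one customer at each point of $S_{ij}$ and $Q-|S_{ij}|$ customers at $a_j$.
3. Divide the remaining customers into realizations concentrated at a single point.

After the first two steps, $Qm_j|S_{ij}|$ customers remain from the group placed at $a_j$, for $j\ne i$. From each group placed at a point $\pm b$, either $Qm$ or $Q(m-m_j)$ remain. Hence Step 3 is possible, and the number of its realizations does not depend on $q$. Their total cost from $a_i$ is at most a constant $C$ independent of $q$.

Set $\kappa=2NQ/K$. By Lemma 6.1, the realizations of Steps 1 and 2 give (9) with error $\varepsilon/2$. Step 3 adds a nonnegative amount to $z_i(x)$ and at most $\kappa C/(2NQ)$ to $z_i(a_i)$. The latter is below $\kappa\varepsilon/2$ for large $q$. □

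We use the arcs for which Lemma 4.1 is sharp. Let $1\le\gamma\le\pi/2$, and let $u,v$ be unit vectors at angle $\theta\in(\gamma,\pi)$. Set $\varphi=(\theta-\gamma)/2$ and $t=\cos\varphi$. The *$\gamma$–detour* from $u$ to $v$ is the following arc in the cone spanned by $u$ and $v$. It goes from $u$ along a tangent to the circle $\|x\|=t$, follows this circle through the angle $\gamma$, and leaves along a tangent to $v$.

Its direction turns by $\gamma\le\pi/2$ in total, so it is flat. Its distance from the origin is $t$, and its length is
$$L=2\sin\varphi+\gamma t=w_\gamma(\theta)+\gamma t.\tag{10}$$

### 6.2 The Lower Bound for All Marginal Rules

**Theorem 6.1** *Let $N\ge1$ and $\rho<\rho^*$. For all sufficiently large $q$, there are three instances with equiprobable realizations and the same list of customers such that every $x\in\mathbb R^2$ satisfies $z(x)>\rho z^*$ in at least one of them. Hence no marginal rule guarantees the ratio $\rho$.*

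*Proof* Let $a_1,a_2,a_3$ be unit vectors at mutual angles $2\pi/3$. Apply Lemma 6.2 with $m_1=m_2=m_3=1$ and with the three $\gamma^*$–detours. By (5) and (10), their common length satisfies
$$2L=\gamma^*(1+2t).$$

The cones spanned by two of the vectors $a_i$ cover the plane. By symmetry, we may assume that $x$ is in the cone spanned by $a_2$ and $a_3$. Let $b\in\Gamma_{12}$ and $b'\in\Gamma_{13}$ be points nearest to $x$, and set $e=b/\|b\|$ and $e'=b'/\|b'\|$. Then
$$\begin{aligned}\|a_1-x\|+\|b-x\|+\|b'-x\|&\ge a_1^T(a_1-x)+e^T(b-x)+e'^T(b'-x)\\&\ge1+2t-x^T(a_1+e+e').\end{aligned}$$

Since $e'$ lies between $a_1$ and $a_3$, we have $a_2^Te'\le-1/2$. Together with $a_2^Ta_1=-1/2$ and $a_2^Te\le1$, this gives $a_2^T(a_1+e+e')\le0$. The same inequality holds for $a_3$, with the roles of $e$ and $e'$ exchanged, and hence for $x$. Thus $\sum_j\operatorname{dist}(x,\Gamma_{1j})\ge1+2t$, and (9) gives
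$$\frac{z_1(x)}{z_1(a_1)}\ge\frac{2L+1+2t-\varepsilon}{2L+\varepsilon}.$$
The right–hand side does not depend on $x$ and tends to $1+1/\gamma^*=\rho^*$ as $\varepsilon\to0$. □

Coincident customers are not essential in this theorem. Moving every customer of the common list by at most $\eta$ changes each $z_i(x)$ by at most $2Nq\eta$, uniformly in $x$.

### 6.3 The Lower Bound for Min–Sum Rules

The next instance works for all functions $g$ at once. It therefore also covers rules in which $g$ is fitted to the data.

**Theorem 6.2** *Let $N\ge1$ and $\rho<\rho^\circ$. For all sufficiently large $q$, there is an instance with equiprobable realizations in which every min–sum rule selects the origin, and $z(0)>\rho z^*$.*

*Proof* Let $\gamma=\gamma^\circ$, and take $\theta\in(\pi/2,\pi)$ such that $c=-\cos\theta$ is rational. Set
$$a_1=(1,0),\qquad a_2=(\cos\theta,\sin\theta),\qquad a_3=(\cos\theta,-\sin\theta).$$
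Choose positive integers with $m_2=m_3$ and $m_1=2cm_2$, so that $\sum_jm_ja_j=0$. Let $\Gamma_{12}$ and $\Gamma_{13}$ be $\gamma$–detours, and let $\Gamma_{23}$ be a segment. Consider instance $1$ of Lemma 6.2.

For every $x$,
$$\sum_jm_j\|a_j-x\|\ge\sum_jm_ja_j^T(a_j-x)=\sum_jm_j.$$
Equality requires $x$ to be a multiple of each $a_j$, that is, $x=0$. Let $g$ be convex and strictly increasing. By Jensen's inequality, the origin is the unique minimizer of $\sum_jm_jg(\|a_j-x\|)$. It also minimizes each term $g(\|b-x\|)+g(\|b+x\|)$, which is convex and even in $x$. Hence every min–sum rule selects the origin.

By (9) and (10), the ratio $z_1(0)/z_1(a_1)$ is bounded below by a quantity that, as $\varepsilon\to0$, tends to
$$1+\frac{m_1+2m_2t}{2m_2L}=1+\frac{c+t}{w_\gamma(\theta)+\gamma t},\qquad t=\cos\frac{\theta-\gamma}2.$$
This expression is continuous in $\theta\in[\pi/2,\pi]$. At a minimizer of (8), we have $w_\gamma(\theta)=\gamma c$, and the expression equals $1+1/\gamma^\circ=\rho^\circ$. Since the angles with rational cosine are dense, $\theta$ and then $\varepsilon$ can be chosen so that the ratio exceeds $\rho$. □

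## 7 Conclusions

We determined what is lost in the worst case when a facility is located from pooled customers, as in the *SL* approach of [8]. Under the service zone cost, the loss is unbounded for every marginal choice of the zone. Under the expected route length, the best ratio valid for all capacities is $\rho^*\approx1.7213$, for every number of salesmen. The best min–sum rules have ratio $\rho^\circ\approx1.7389$, about $1\%$ higher, and one of them is computed by a second–order cone program.

The results concern deterministic rules and realizations served by $N$ tours of exactly $q$ customers. We have not determined the best ratio for each fixed $q$, for randomized rules, or when additional partly loaded tours are allowed.
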